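# The Spread of Stable Mixtures in Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina and Perdomo showed that a learner who randomizes over models can reach performative stability efficiently, however the population responds. For the people being scored, this solution is a lottery. We ask how far apart its outcomes have to be.

For convex losses, stable mixtures of nearly identical models always exist. We show that it is nevertheless hard to find one that is even slightly narrower than the whole model class. Suppose a model gives scores in $[0,1]$ to $d$ individuals, and no score may vary by more than $1-\delta$ across the mixture. Up to polynomial factors, the number of deployments a deterministic learner needs is $2^{\Theta(\delta d)}$ for convex losses and $2^{\Theta(\delta^2 d)}$ for the squared loss. Randomized learners need at least $2^{\Omega(\sqrt{\delta d})}$ and $2^{\Omega(\delta\sqrt d)}$ deployments, respectively.

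The answer depends on the geometry of the model class. On the Euclidean ball, half the radius suffices, with a dimension-free number of deployments. On $\ell_p$ balls, polynomially many deployments reach radius $1-\frac{\ln p\pm O(\log\log d)}{2p}$ and no further.

## 1 Introduction

When predictions inform decisions, they change the data on which they are later judged. Perdomo, Zrnic, Mendler-Dünner and Hardt [PZMH20] call a model *performatively stable* if it minimizes risk on the distribution that it induces. Such a model may not exist, and when it does, it can be intractable to find [ACP+26].

Farina and Perdomo [FP26a] removed both obstacles by letting the learner draw its model at random. They proved that the uniform mixture over the iterates of a no-regret algorithm is stable under every distribution map.

That guarantee does not say whether the models in the mixture resemble one another. Consider their example of dropout prediction in schools. If a student's score is $0.49$ under one model and $0.51$ under another, the lottery is a way of breaking ties. If the score is $0.01$ under one model and $0.99$ under another, it is hard to defend as an assessment of that student.

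This paper asks which kind of lottery efficient stabilization requires. In the worst case it requires the second kind, even when a single exactly stable model exists.

### 1.1 Contributions

Deploying a model $\theta$ from a compact convex set $\Theta\subset\mathbb R^d$ produces data $z\sim\mathcal D(\theta)$. The map $\mathcal D(\cdot)$ is unknown and arbitrary.

**Definition 1** ([FP26a]). A mixture $\mu$ over $\Theta$ is *$\varepsilon$-stable* for a loss $\ell$ if, for every $y\in\Theta$,
$$\mathbb E_{\theta\sim\mu}\,\mathbb E_{z\sim\mathcal D(\theta)}\big[\ell(z;\theta)-\ell(z;y)\big]\le\varepsilon .$$

We measure the width of a mixture against the model class itself.

**Definition 2.** The *spread* of $\mu$ is the least $s\ge0$ such that $\mu$ is supported on a translate of $s\Theta$.

A single model has spread $0$, and every mixture has spread at most $1$. If $\Theta$ is the unit ball of a norm, the spread is the radius of the support. If $\Theta=[0,1]^d$ and $\theta_i$ is the score of individual $i$, the spread is the largest range of scores that any individual can receive.

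On the cube we pay particular attention to two losses. A data point is an individual $i$ with an outcome $o\in\{0,1\}$, and
$$\ell^{(q)}\big((i,o);\theta\big)=|\theta_i-o|^q,\qquad q\in\{1,2\}.$$

**Theorem 1** (Informal). *Let $\delta\le1/6$, and let $\varepsilon$ be a small constant multiple of $\delta^q$. Up to polynomial factors, $2^{\Theta(\delta^qd)}$ deployments are necessary and sufficient for a deterministic learner to find an $\varepsilon$-stable mixture of spread at most $1-\delta$ for $\ell^{(q)}$. The upper bound for $q=1$ holds for every convex loss. A randomized learner needs $2^{\Omega(\sqrt{\delta^q d})}$ deployments.*

Table 1 lists the consequences for learners with a polynomial budget.

| Model class and loss | Achievable spread | Limit for deterministic learners | Limit for randomized learners |
|---|---|---|---|
| Cube, convex | $1-\Omega\big(\frac{\log d}{d}\big)$ | $1-O\big(\frac{\log d}{d}\big)$ | $1-O\big(\frac{\log^2 d}{d}\big)$ |
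| Cube, squared | $1-\Omega\big(\sqrt{\log d/d}\big)$ | $1-O\big(\sqrt{\log d/d}\big)$ | $1-O\big(\log d/\sqrt d\big)$ |
| $\ell_p$ ball, convex | $1-\frac{\ln p-2}{2p}$ | $1-\frac{\ln p+O(\log\log d)}{2p}$ | $1-\frac{\ln p+O(\log\log d)}{2p}$ |
| Euclidean ball, convex | $1/2$ | not determined | not determined |

*Table 1: Worst-case spread with $\mathrm{poly}(d)$ deployments, bounded gradients and $\varepsilon=1/d^2$. The third row assumes $2\le p\le d/\log^3d$.*

### 1.2 Related Work

**Performative prediction.** Anagnostides et al. [ACP+26] prove PPAD-hardness and exponential query bounds for single stable models, which is the case of spread $0$. Farina and Perdomo [FP26a] treat unrestricted spread.

Their follow-up [FP26b] is the closest work to ours. It measures randomness by the number of models in the mixture. It shows that $\widetilde O(d\log(1/\varepsilon))$ models and deployments suffice, with a nearly matching lower bound on deployments at high accuracy. It also collapses mixtures to single models when performative effects are weak. To our knowledge, the distance between the models under arbitrary maps has not been studied, either there or for the underlying expected variational inequalities [Z+25].

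**Predictive multiplicity.** The range of scores that comparably good models give to one person is an established measure of arbitrariness [MCU20, WPU23]. In supervised learning one can always commit to one of those models. In our setting, the disagreement between them may be what makes the solution stable.

**Techniques.** Extracting a mixture from a sequence of cuts is the method of accuracy certificates [NOR10], brought to performative prediction by [FP26b]. We localize it using Browder's fixed-point argument [Bro68]. Our Euclidean learner uses the minimum-norm rule of Haugazeau [Hau68].

Our lower bounds hide a long sequence of steps, in the tradition of [HPV89]. The first uses a randomly labeled tree, reminiscent of tree codes [Sch96]. The second combines recursive checkpoints [Ben89] with the usual coupling argument for randomized oracle lower bounds [CDHS20].

## 2 Preliminaries and Technical Background

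We assume that $\Theta$ has nonempty interior and Euclidean diameter $D$, and that $\ell(z;\cdot)$ is convex with subgradients of norm at most $G$. We write $M=GD$ and take $0<\varepsilon\le M/2$.

A learner deploys models adaptively, and each deployment reveals the distribution $\mathcal D(\theta)$. It then outputs any Borel mixture, which may include models it never deployed. A learner that sees only samples counts as a randomized learner in this model. Unless stated otherwise, we count deployments and not computation.

**Example 1.** Consider the instance of [PZMH20] with $d=1$ and squared loss, in which the outcome is $1$ if $\theta\le1/2$ and $0$ otherwise. No single model is stable. However, the uniform mixture on $\{1/2,\,1/2+s\}$ has risk $1/4+(s+s^2)/2$, while the best fixed model has risk $1/4$. This mixture is therefore $s$-stable with spread $s$.

For a deployed model $\theta$, define
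$$\Delta_\theta(y)=\big\langle \mathbb E_{z\sim\mathcal D(\theta)}\nabla\ell(z;\theta),\ \theta-y\big\rangle .$$
By convexity, $\Delta_\theta(y)$ bounds from above the excess risk $\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)-\ell(z;y)]$. When we treat $\ell^{(2)}$ specifically, we instead let $\Delta_\theta(y)$ be this excess risk and set $M=2$. In both cases $\Delta_\theta$ is continuous and concave, and $|\Delta_\theta|\le M$ on $\Theta$.

We say that $\theta$ *eliminates* $y$ if $\Delta_\theta(y)<\varepsilon$. A point *survives* if no deployed model eliminates it. The survivors form a compact convex set.

**Lemma 1** ([NOR10, FP26b]). *If every $y\in\Theta$ is eliminated by some member of a finite set $A$, then $A$ supports an $\varepsilon$-stable mixture.*

**Proof.** By the minimax theorem,
$$\min_\mu\max_y\mathbb E_{\theta\sim\mu}\Delta_\theta(y)=\max_y\min_{\theta\in A}\Delta_\theta(y)<\varepsilon .\qquad∎$$

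**Finite samples.** Our upper bounds apply unchanged when $\Delta_\theta$ is computed from an empirical distribution. Suppose the learner makes at most $T$ deployments and draws $O((M/\varepsilon)^2\log(T/\gamma))$ samples in each. Hoeffding's inequality for vectors then makes every $\Delta_\theta$ uniformly accurate to within $\varepsilon$, with probability $1-\gamma$. For $\ell^{(2)}$, the same holds with $O((d+\log(T/\gamma))/\varepsilon^2)$ samples, which suffice to learn $\mathcal D(\theta)$ in total variation. The output is then $2\varepsilon$-stable and obeys the same bound on spread.

## 3 The Cost of Narrowing a Stable Mixture

### 3.1 Main Result

We now state both halves of Theorem 1. In each, $\Theta=[0,1]^d$.

**Theorem 2.** *Let $0<\delta\le1/6$. For every convex loss and every distribution map, a deterministic learner finds an $\varepsilon$-stable mixture of spread at most $1-\delta$ within*
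$$O\Big(2^{6\delta d}\cdot\frac{dM}{\varepsilon}\log\frac M\varepsilon\Big)$$
*deployments. For $\ell^{(2)}$, the factor $2^{6\delta d}$ can be replaced by $2^{18\delta^2d}$.*

**Theorem 3.** *Fix the loss $\ell^{(q)}$ and $0<\delta\le1$, and suppose that $R=\lfloor\delta^qd/512\rfloor\ge6$. Call a mixture good if it is $(\delta^q/4096)$-stable and has spread at most $1-\delta$.*

*(a) For every deterministic learner with fewer than $2^{\lfloor R/6\rfloor}$ deployments, there is a distribution map on which its output is not good.*

*(b) For every randomized learner with fewer than $2^{\lfloor\sqrt R\rfloor}-1$ deployments, there is a distribution map on which its output is good with probability at most $1/8$.*

*In both cases the map has an exactly stable single model.*

#### 3.1.1 The Upper Bound

Lemma 1 asks one narrow set of models to eliminate every comparator. The next lemma shows that each comparator may be eliminated from its own narrow set, provided that this set moves continuously with the comparator.

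**Lemma 2** (Local elimination). *Let $A\subset\Theta$ be finite, let $c:\Theta\to\mathbb R^d$ be continuous, and put $A(y)=A\cap(c(y)+s\Theta)$. Suppose that every $y\in\Theta$ is eliminated by a member of $A(y)$. Then $A$ supports an $\varepsilon$-stable mixture of spread at most $s$.*

**Proof.** Suppose not. By Lemma 1, for each $y$ there is a point $\phi(y)\in\Theta$ with $\Delta_\theta(\phi(y))\ge\varepsilon$ for all $\theta\in A(y)$.

Since $A$ is finite, $\Theta$ is closed and $c$ is continuous, each $y$ has an open neighborhood $U_y$ in $\Theta$ such that $A(y')\subseteq A(y)$ for all $y'\in U_y$. Take a finite subcover $(U_{y_j})$ and a subordinate partition of unity $(\psi_j)$. By Brouwer's theorem, some $y\in\Theta$ satisfies
$$y=\sum_j\psi_j(y)\,\phi(y_j).$$
Every $\theta\in A(y)$ lies in $A(y_j)$ whenever $\psi_j(y)>0$. Concavity then gives $\Delta_\theta(y)\ge\varepsilon$ for all $\theta\in A(y)$, which contradicts the hypothesis. ∎

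**Proof of Theorem 2.** Set $q=1$ for a general convex loss and $q=2$ for the squared loss. In both cases,
$$|\Delta_\theta(y)-\Delta_\theta(y')|\le M\|y-y'\|_\infty .$$
Let $\eta=\varepsilon/(8M)\le1/16$. Fix a grid of at most $\eta^{-d}$ points that is an $\eta$-net of the cube in the sup norm. All grid points are initially *active*. The learner repeats three steps until none is active.

*Step 1: select a subset.* Start with $S$ equal to the active set. For the current $S$, write
$$u_i=\big(\operatorname{avg}_{y\in S}y_i^q\big)^{1/q},\qquad l_i=1-\big(\operatorname{avg}_{y\in S}(1-y_i)^q\big)^{1/q}.$$
By Jensen's inequality, $[l_i,u_i]$ contains the mean of $y_i$ over $S$. Apply the following rules, one coordinate at a time, until they change nothing:

- If $u_i<\delta$, drop from $S$ the points with $y_i>1/3$.
- If $l_i>1-\delta$, drop from $S$ the points with $y_i<2/3$.

Dropped points remain active. By Markov's inequality, each application drops at most a $(3\delta)^q\le1/2$ fraction of $S$. Afterwards, coordinate $i$ is confined to $[0,1/3]$ or to $[2/3,1]$, so it causes no further drops. The final $S$ therefore contains a fraction of the active points that is at least
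$$\big(1-(3\delta)^q\big)^d\ge4^{-(3\delta)^qd}.$$

*Step 2: deploy.* Let $\theta_i$ be the point of $[l_i,u_i]$ closest to $1/2$, and deploy $\theta$. If $\theta_i<\delta$ then $u_i<\delta$, and if $\theta_i>1-\delta$ then $l_i>1-\delta$. Hence every $y\in S$ satisfies
$$\theta_i<\delta\ \Rightarrow\ y_i\le1/3,\qquad\qquad \theta_i>1-\delta\ \Rightarrow\ y_i\ge2/3. \tag{1}$$

*Step 3: deactivate.* Deactivate the points $y\in S$ with $\Delta_\theta(y)\le\varepsilon/2$.

The average of $\Delta_\theta$ over $S$ is at most $0$. For $q=1$, this holds because $\theta$ is the mean of $S$, and $\Delta_\theta$ is affine and vanishes at $\theta$. For $q=2$, it holds because $(\theta_i-o)^2\le\operatorname{avg}_{y\in S}(y_i-o)^2$ for both outcomes $o$.

Since $\Delta_\theta\ge-M$, Step 3 deactivates at least an $\varepsilon/(2M+\varepsilon)\ge\varepsilon/(3M)$ fraction of $S$. The process thus ends within
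$$1+4^{(3\delta)^qd}\cdot\frac{3M}{\varepsilon}\cdot d\ln(1/\eta)$$
deployments.

It remains to apply Lemma 2 to the set $A$ of deployed models. Let $h:[0,1]\to[0,1]$ be continuous, with $h=0$ on $[0,0.4]$ and $h=1$ on $[0.6,1]$. Put $c_i(y)=\delta\,h(y_i)$.

Given $y\in\Theta$, take a grid point within $\eta$ of $y$, and let $\theta$ be the model that deactivated it. Then $\Delta_\theta(y)\le\varepsilon/2+M\eta<\varepsilon$. Since $1/3+\eta<0.4$, property (1) gives $c_i(y)=0$ when $\theta_i<\delta$, and $c_i(y)=\delta$ when $\theta_i>1-\delta$. In these two cases, and also when $\theta_i\in[\delta,1-\delta]$, we have
$$\theta_i\in[c_i(y),\ c_i(y)+1-\delta].$$
Lemma 2 applies with $s=1-\delta$. The learner finds the mixture by searching over subsets of $A$, which needs no further deployments. ∎

#### 3.1.2 The Lower Bounds

A model that gives everyone a middling score is close to every other model, so it fits in any mixture of spread $1-\delta$. Our distribution maps answer such models in a way that reveals nothing. To learn anything, the learner must give most individuals a score near $0$. It then cannot mix that model with any model that gives one of them a score near $1$.

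We describe the construction for models $x\in\mathbb R^n$ and the loss $|x_i-o|^q$, so that it can be reused in Section 4. Fix $\alpha\in(0,1/2]$ and integers $R\ge6$ and $n\ge128R/\alpha^q$. Call $x$ *heavy* if $\sum_i|x_i|^q>2R$, and *light* otherwise. Define
$$H(x)=\{i:x_i>1-\alpha\}\ \subseteq\ W(x)=\{i:x_i\ge\alpha\}.$$
Every light model satisfies
$$|W(x)|\le 2R/\alpha^q\le n/64. \tag{2}$$

A *pointer map* is a distribution map of the following form:

- If $x$ is heavy, the data point is a uniformly random individual with outcome $0$.
- If $x$ is light, the data point is a particular individual $i(x)$, called the *pointer*, with outcome $1$.

A light model is *terminal* if $i(x)\in H(x)$. For $J\subseteq[n]$, let $X_J$ be the set of light models with $H(x)\subseteq J\subseteq W(x)$. A pointer map is *coherent* if, for every $J$, the pointer takes at most $R$ values on $X_J$.

Finally, a mixture $\mu$ has a *swing* if, for some $i$, both $\mu(x_i<\alpha)$ and $\mu(x_i>1-\alpha)$ exceed $R/(8n^2)$.

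**Lemma 3.** *Fix a coherent pointer map and a mixture $\mu$ with no swing. Suppose that $\mu$ has excess risk at most $R/(4n)$ against every $y\in\{0,1\}^n$ with at most $R$ ones. Then $\mu$ puts mass at least $1/2$ on terminal models.*

**Proof.** Let $\kappa=R/n\le\alpha^q$ and $J=\{i:\mu(x_i>1-\alpha)>\kappa/(8n)\}$. As there is no swing, a union bound shows that $H(x)\subseteq J\subseteq W(x)$ outside a set $E$ of mass at most $\kappa/8$.

Let $y$ be the indicator of the set of pointers on $X_J$. By coherence, $y$ has at most $R$ ones. Consider the excess risk of $x$ against $y$ on $\mathcal D(x)$.

- If $x$ is heavy, it is at least $(2R-R)/n=\kappa$.
- If $x$ is light and outside $E$, then $y$ has zero loss. The excess risk is nonnegative, and it is at least $\alpha^q\ge\kappa$ unless $x$ is terminal.
- In every case it is at least $-1$, because $y$ has loss at most $1$.

Writing $\pi$ for the terminal mass, we obtain
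$$\kappa/4\ \ge\ \kappa(1-\pi-\kappa/8)-\kappa/8\ \ge\ \kappa(3/4-\pi).\qquad∎$$

We now build two families of coherent maps whose terminal models are hard to find.

**Lemma 4.** *Let $L=\lfloor R/6\rfloor$. For every deterministic learner with fewer than $2^L$ deployments, there is a coherent pointer map on which its output has terminal mass less than $1/2$.*

**Proof.** Take a complete binary tree with $N=2^L$ leaves, and attach a chain of $L-1$ further nodes below each leaf. Number the maximal paths $P_1,\dots,P_N$ from left to right. Each has $2L$ nodes, of which the last $L$ lie on no other path.

Label the nodes with independent uniform elements of $[n]$. A node is *open* for $x$ if its label and the labels of all its ancestors lie in $W(x)$.

To *answer $x$ along a path* means to set $i(x)$ to the first label on the path that is not in $H(x)$, or to the root's label if there is none. Let $x^t$ be the learner's $t$-th deployment. We may assume that the $x^t$ are distinct. If $x^t$ is light, answer it along $P_t$. Answer every light model that is never deployed along $P_N$. For each labeling this defines a fixed pointer map, and the deterministic learner reproduces the same run on that map.

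*Few nodes on later paths are open.* Let $\mathcal T_t=P_t\cup\dots\cup P_N$. The model $x^t$ depends only on the labels on $P_1,\dots,P_{t-1}$. These paths contain at most $L$ nodes of $\mathcal T_t$, because any such node lies on both $P_{t-1}$ and $P_t$.

Suppose that $x^t$ is light and that $\mathcal T_t$ has at least $2L$ nodes open for it. Then some subtree of $\mathcal T_t$ that contains the root and has exactly $2L$ nodes has all its labels in $W(x^t)$. There are at most $4^{2L}$ such subtrees, by the usual bound on Catalan numbers. Each has at least $L$ labels that are independent of $x^t$. By (2), the probability of this event is at most $4^{2L}64^{-L}=4^{-L}$. A union bound over $t$ shows that, with probability at least $1-2^{-L}\ge1/2$,
$$\text{every light }x^t\text{ has fewer than }2L\text{ open nodes in }\mathcal T_t. \tag{3}$$

*The map is coherent.* Assume (3) and fix $J$. Let $x^t$ be the first deployed model in $X_J$, if there is one. Consider any deployed $x^s\in X_J$. Its pointer is the label of a node $v\in P_s\subseteq\mathcal T_t$. All strict ancestors of $v$ have labels in
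$$H(x^s)\subseteq J\subseteq W(x^t).$$
Thus $v$ is either the root or a child of a node of $\mathcal T_t$ that is open for $x^t$. By (3), there are fewer than $4L$ such nodes. Undeployed models contribute at most $2L$ further pointers, for a total of at most $6L\le R$.

*The output is mostly not terminal.* Under (3), no deployed model is terminal. An undeployed terminal model $x$ has all labels of $P_N$ in $W(x)$. The output $\mu$ is independent of the last $L$ of these labels, so by (2) the expected $\mu$-mass of such models is at most $64^{-L}$. This mass reaches $1/2$ with probability at most $1/32$. Some labeling therefore satisfies (3) and leaves terminal mass below $1/2$. ∎

This adversary uses the order of the deployments, which is not known in advance when the learner is randomized. Our second map reads the learner's progress from the model itself.

**Lemma 5.** *Let $L=\lfloor\sqrt R\rfloor$. For every randomized learner with fewer than $2^L-1$ deployments, there is a coherent pointer map on which its output has expected terminal mass at most $1/16$.*

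**Proof.** Arrange the numbers $1,\dots,N$, where $N=2^L-1$, in a complete binary search tree. Give each node $t$ a nonempty *key* $K_t\subseteq[n]$ of size at most $R/L$. For a light model $x$, search from the root as follows. At node $t$:

- turn left if $K_t\not\subseteq W(x)$;
- turn right if $K_t\subseteq H(x)$;
- otherwise stop, with *target* $t$.

If the search never stops, it leaves the tree between $t-1$ and $t$ for some $t\in[N+1]$. It has then turned right at $t-1$ if $t>1$, and left at $t$ if $t\le N$. In this case the target is $\min(t,N)$.

The pointer is the least element of the target's key outside $H(x)$, or the least element of that key if there is none. The latter happens only when the search turns right at $N$. Every terminal model therefore satisfies $K_N\subseteq W(x)$.

*The map is coherent for every choice of keys.* Fix $J$. If $K_t\subseteq J$, no model in $X_J$ turns left at $t$. If $K_t\not\subseteq J$, no model in $X_J$ turns right at $t$. All searches from $X_J$ thus stay on one root-to-leaf path. The keys on this path have at most $R$ elements in total.

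*Random keys are revealed one at a time.* Form each key from $L$ independent uniform draws from $[n]$. We may assume that the learner deploys exactly $N-1$ models $x^1,\dots,x^{N-1}$. Let $x^N$ be a draw from its output.

Let $\mathcal D_j$ be the map whose search turns left at every node $t\ge j$ without reading the key. Its target is always at most $j$, so $\mathcal D_j$ depends only on $K_1,\dots,K_j$. It agrees with the true map at $x$ unless $x$ is light and $W(x)$ contains some $K_t$ with $t\ge j$.

Simulate the learner by answering its $j$-th deployment with $\mathcal D_j$. In the simulation, $x^j$ is independent of $K_j,\dots,K_N$. By (2), the probability that $K_t\subseteq W(x^j)$ for some light $x^j$ and some $t\ge j$ is at most
$$N^2\,64^{-L}\le1/16 .$$
Outside this event, induction on $j$ shows that the simulation coincides with the true run, and $x^N$ is not terminal. Averaging over the keys gives a fixed choice with the claimed property. ∎

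**Proof of Theorem 3.** Take $n=d$ and $\alpha=\delta/2$. Then $\alpha^q\ge\delta^q/4$, so $n\ge128R/\alpha^q$. Also $R\ge\delta^qd/1024$, so $R/(4n)\ge\delta^q/4096$.

A mixture of spread at most $1-\delta$ has no swing. By Lemma 3, a good mixture therefore has terminal mass at least $1/2$. Part (a) follows from Lemma 4, and part (b) from Lemma 5 and Markov's inequality.

For the exactly stable model in (a), take the indicator of the labels on $P_N$, which by (3) is never deployed. In (b), take the indicator of the keys on the rightmost path. Each of these models is light and has zero loss on the data that it induces. ∎

**Comparison to prior work.** Lower bounds for single models, such as those of [ACP+26], carry over to mixtures so narrow that the response is nearly constant on them. Theorem 3 applies at spread $0.99$, with constant accuracy and a loss bounded by $1$. On the same instances, the gradient method of [FP26a] finds a stable mixture from $O(d)$ samples. Randomization thus avoids the hardness of stability only if the mixture may span nearly the whole range of scores.

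### 3.2 Implications

#### 3.2.1 Narrow Mixtures Exist but Cannot Be Found

**Corollary 1.** *For every $\Theta$, every convex loss, every distribution map and all $\varepsilon,s>0$, there is an $\varepsilon$-stable mixture of spread at most $s$.*

**Proof.** Translate $\Theta$ so that $0$ is an interior point, and let $c(y)=y$. Choose a finite net $A$ so fine that each $y$ has some $\theta\in A$ with $\theta-y\in s\Theta$ and $G\|\theta-y\|_2<\varepsilon$. Now apply Lemma 2. ∎

Solving the bounds of Theorems 2 and 3 for $\delta$ gives the first two rows of Table 1.

**Corollary 2.** *Fix the loss $\ell^{(q)}$, the accuracy $\varepsilon=1/d^2$ and a budget of $d^C$ deployments, where $C\ge4$ is a constant. The least spread that a deterministic learner can guarantee is $1-\Theta\big((\log d/d)^{1/q}\big)$. For a randomized learner with success probability $1/2$, it is at least $1-O\big((\log^2d/d)^{1/q}\big)$.*

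The extreme scores cannot be confined to exponentially rare models, because Lemma 3 assumes only the absence of a swing. Theorem 3 remains true if we replace its spread condition by a weaker one: no individual both scores below $\delta/2$ and scores above $1-\delta/2$ with probability more than $R/(8d^2)$ each.

#### 3.2.2 Continuous Responses Do Not Help

Replace the map of Theorem 3(b) by one that adds uniform noise from $[-\eta,\eta]^d$ to the model, clips the result to the cube, and then responds as before. The new map is $\sqrt d/(2\eta)$-Lipschitz from the Euclidean norm to total variation.

One sample from the new map can be simulated with one deployment of the old map. Perturbing the output mixture with the same noise converts a solution for the new map into one for the old map. This costs at most $2\eta$ in accuracy and $2\eta$ in spread. Taking $\eta$ to be a small multiple of $\delta^q$ shows that $2^{\Omega(\sqrt{\delta^qd})}$ samples are needed even for Lipschitz maps.

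#### 3.2.3 Computational Hardness for Known Maps

An instance of *Sink-of-Verifiable-Line* [AKV04] consists of a string $v_1\in\{0,1\}^r$, a length $T\le2^r$, a circuit that maps $v_t$ to $v_{t+1}$, and a circuit that accepts $(v,t)$ exactly when $v=v_t$. The task is to find $v_T$. This problem is hard assuming subexponentially secure indistinguishability obfuscation and injective one-way functions [BPR15].

**Corollary 3.** *Fix $\delta\in(0,1)$ and the loss $\ell^{(1)}$ on $[0,1]^d$. Sink-of-Verifiable-Line reduces in polynomial time to the following problem: given a circuit for $\mathcal D(\cdot)$, list a $1/(4d)$-stable mixture of spread at most $1-\delta$.*

**Proof.** Put $\alpha=\delta/2$, $L=r+1$, $k=\lceil3rL/\alpha\rceil$ and $R=Lk$. Let $m$ be the least prime larger than $\max(k,128L/\alpha)$. Identify the $d=km\ge128R/\alpha$ individuals with $[k]\times\mathbb F_m$.

Use the search map from the proof of Lemma 5, with these values of $L$ and $R$ and with keys
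$$K_t=\{(j,f_t(j)):j\in[k]\}.$$
Here $f_t$ is the polynomial whose coefficients are the bits of $v_{\min(t,T)}$. The map is coherent, since $|K_t|=R/L$.

A light model has $|W(x)|\le2Lk/\alpha<k^2/r$. The algorithm of [GS99] lists, in polynomial time, all polynomials of degree at most $r$ that pass through more than $\sqrt{r|W|}$ points of a given set $W$. Together with the verifying circuit, it decides whether $K_t\subseteq W(x)$, and recovers the corresponding string if so.

The target of a search is node $1$, a node whose string was recovered, or the successor of such a node. The map is therefore computable in polynomial time. By Lemma 3, any solution lists a terminal model $x$. Since $K_N\subseteq W(x)$, we recover $v_T$. ∎

## 4 Applications to Other Model Classes

The cube measures a lottery by the person it affects most. The $\ell_p$ norms measure it by a moment across people, and for them narrower mixtures are within reach. We write $\mathbb B_p$ for the unit $\ell_p$ ball in $\mathbb R^d$.

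**Theorem 4.** *For every convex loss and every distribution map, a deterministic learner finds an $\varepsilon$-stable mixture with the following guarantees.*

*(a) For any $\Theta$: spread at most $d/(d+1)$, using $O(d\log(M/\varepsilon))$ deployments.*

*(b) For $\Theta=\mathbb B_2$: spread at most $1/2$, using at most $1+G^2/\varepsilon^2$ deployments.*

*(c) For $\Theta=\mathbb B_p$ with $2\le p<\infty$: spread at most $1-\frac{\ln p-2}{2p}$, using $O(p^3d\log(M/\varepsilon))$ deployments.*

The term $\frac{\ln p}{2p}$ in part (c) is sharp, including its constant, when $p\le d/\log^3 d$ and $\ln p\gg\ln\ln d$. This follows from the next theorem with $R=\Theta(\log^2d)$.

**Theorem 5.** *Let $p\ge2$, let $R\ge6$ be an integer, and let $d\ge257pR$. There is a convex $1$-Lipschitz loss on $\mathbb B_p$ for which conclusions (a) and (b) of Theorem 3 hold, where a mixture is now good if it is $1/(6d)$-stable and has spread at most*
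$$1-\frac{\ln p+2\ln R+9}{2p}.$$

We need a standard cutting-plane lemma and a scalar inequality.

**Lemma 6.** *Let $C\subseteq\Theta$ be nonempty, compact and convex. Set $C_0=C$, let $\theta_t$ be the centroid of $C_{t-1}$, and let $C_t=\{y\in C_{t-1}:\Delta_{\theta_t}(y)\ge0\}$. Within $O(d\log(M/\varepsilon))$ steps, every point of $C$ is eliminated.*

**Proof.** We work in the affine hull of $C$. If $\Delta_{\theta_t}$ vanishes on $C$, we are done. Otherwise, Grünbaum's inequality [Grü60] says that $C_t$ retains between $1/e$ and $1-1/e$ of the volume of $C_{t-1}$.

If some $y\in C$ survives $T$ steps, then $C_T\supseteq(1-\lambda)y+\lambda C$ for $\lambda=\varepsilon/(2M)$. Comparing volumes gives $\lambda^d\le(1-1/e)^T$. ∎

**Lemma 7.** *Let $p\ge2$, $\tau=\frac{\ln p}{2p}$ and $\varphi(t)=|1+t|^p-1-pt$. Then $\varphi(-\tau t)\le\varphi(t)$ for all real $t$.*

**Proof.** We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)\ge\varphi''(-u)\ge0$ for $u\ge0$. Hence $\varphi(-\tau t)\le\varphi(\tau t)\le\varphi(t)$ for $t\ge0$. It remains to show that $\varphi(\tau w)\le\varphi(-w)$ for $w>0$.

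For $w\le1$, use convexity together with $(1+\tau)^p\le\sqrt p$ and $\tau\sqrt p\le1$ to get
$$\tfrac{d}{dw}\varphi(\tau w)=p\tau\big((1+\tau w)^{p-1}-1\big)\le p\tau w\sqrt p\le pw\le p\big(1-(1-w)^{p-1}\big)=\tfrac{d}{dw}\varphi(-w).$$

For $w\ge1$, it suffices to show that $(1+\tau w)^p\le(w-1)^p+pw$. The left side is at most $p^{w/2}$. There are three cases.

- If $w\le2$, then $p^{w/2}\le p\le pw$.
- If $2\le w\le2/(1-\tau)$, then $p^{w/2}\le p\,e^{\tau\ln p/(1-\tau)}\le2p\le pw$. Here we used $\tau\ln p\le2/e^2$ and $\tau\le1/(2e)$.
- If $w\ge2/(1-\tau)$, then $1+\tau w\le w-1$. ∎

**Proof of Theorem 4.** Each learner stops as soon as no point survives, and then applies Lemma 1. Let $\theta^*$ be the last deployed model. We show that all deployed models lie in one translate of $s\Theta$ determined by $\theta^*$.

*(a)* Run the procedure of Lemma 6 with $C=\Theta$. The Minkowski–Radon theorem says that a convex body in $\mathbb R^d$ with centroid $\theta$ contains $\theta+(\theta-y)/d$ for each of its points $y$. Since $\theta^*\in C_{t-1}$, this gives
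$$\theta_t\in\tfrac1{d+1}\theta^*+\tfrac d{d+1}\Theta .$$

*(b)* Always deploy the survivor $\theta_t$ of least Euclidean norm. Every later model $y$ also survived at that time, so $\langle\theta_t,y-\theta_t\rangle\ge0$.

Take $y=\theta_{t+1}$. Since $\Delta_{\theta_t}(\theta_{t+1})\ge\varepsilon$, we get
$$\|\theta_{t+1}\|_2^2\ge\|\theta_t\|_2^2+\|\theta_{t+1}-\theta_t\|_2^2\ge\|\theta_t\|_2^2+\varepsilon^2/G^2,$$
which bounds the number of deployments. Taking $y=\theta^*$ instead gives
$$\|\theta_t-\theta^*/2\|_2^2=\|\theta^*\|_2^2/4-\langle\theta_t,\theta^*-\theta_t\rangle\le1/4 .$$

*(c)* Let $m=\lceil32p^3\rceil$. In phase $j=1,\dots,m$, let $Y_j$ be the current set of survivors. Apply Lemma 6 to $Y_j\cap(j/m)\mathbb B_p$ if this set is nonempty. Every point of $Y_j$ has norm at least $(j-1)/m$, and nothing survives phase $m$.

Let $\theta$ be deployed in phase $j$. Put $v=\theta^*-\theta$ and $f(t)=\|\theta+tv\|_p^p$. The segment from $\theta$ to $\theta^*$ lies in $Y_j$, so $f(t)\ge f(0)-p/m$ on $[0,1]$. By Hölder's inequality, $f''\le p^2\|v\|_p^2\le4p^2$ on this interval. Taylor's theorem at $t=1/(8p^2)$ yields
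$$f'(0)\ge-\frac p{mt}-2p^2t\ge-\frac12 .$$

Next, expand the Taylor remainder coordinate by coordinate:
$$f(t)-f(0)-tf'(0)=\sum_{\theta_i\ne0}|\theta_i|^p\,\varphi(tv_i/\theta_i)+\sum_{\theta_i=0}|tv_i|^p .$$
By Lemma 7, this expression is no larger at $t=-\tau$ than at $t=1$. Hence $f(-\tau)\le f(1)-(1+\tau)f'(0)\le2$. Dividing by $(1+\tau)^p$ and taking roots,
$$\Big\|\theta-\frac{\tau}{1+\tau}\theta^*\Big\|_p\le\frac{2^{1/p}}{1+\tau}\le1-\tau+\tau^2+\frac{0.83}p\le1-\tau+\frac1p .$$
The last two steps use $2^{1/p}\le1+0.83/p$ and $p\tau^2\le e^{-2}$. ∎

**Proof of Theorem 5.** Use the construction of Section 3.1.2 with $q=1$, $\alpha=1/(2p)$ and $n=\lceil256pR\rceil\le257pR$. Set $a=(2n)^{-1/p}$ and $b=(2R)^{-1/p}$.

Associate with $\theta\in\mathbb B_p$ the vector $x\in\mathbb R^n$ given by $x_i=(\theta_i+a)/(a+b)$. Use the loss $(a+b)|x_i-o|$, which is convex and $1$-Lipschitz in $\theta$.

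Every $0/1$ vector with at most $R$ ones comes from a point of $\mathbb B_p$, because $Rb^p+na^p=1$. Moreover,
$$(a+b)\frac R{4n}\ge\frac{R}{4d\sqrt{2R}}\ge\frac1{6d}.$$
A good mixture therefore satisfies the accuracy condition of Lemma 3.

A swing would give two models that differ by more than $(a+b)(1-1/p)$ in one coordinate. The spread would then exceed
$$\frac{a+b}2\Big(1-\frac1p\Big)\ \ge\ \sqrt{ab}-\frac1p\ \ge\ 1-\frac{\ln(4Rn)+2}{2p}\ \ge\ 1-\frac{\ln p+2\ln R+9}{2p}.$$
A good mixture thus has no swing, and Lemmas 3, 4 and 5 finish the proof as before. ∎

**Comparison to prior work.** The learner in Theorem 4(a) is a cutting-plane method of the kind used in [FP26b]. What we add is the bound on its spread. The learner in part (b) matches the $O(1/\varepsilon^2)$ deployments of gradient descent in [FP26a] and only solves convex quadratic programs, although it needs more samples per deployment.

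The proof of (b) applies to any $\Theta$ contained in a Euclidean ball, and it halves that ball's radius. On the cube, it keeps the variance of the scores, averaged over individuals, at most $1/16$, against a trivial bound of $1/4$. An efficient learner can therefore limit the lottery for the average individual, even though Theorem 3 shows that it cannot do so for everyone.

## 5 Discussion and Future Work

Existence of a stable solution requires only an arbitrarily small amount of randomization. Finding one efficiently can require models that disagree almost completely about some person. For deterministic learners on the cube, we have determined the cost of reducing this disagreement up to a constant factor in the exponent.

We leave three questions open.

- For randomized learners, our bounds place the exponent between $\sqrt{\delta^qd}$ and $\delta^qd$. Abstract optimization problems exhibit a gap of this form between randomized and deterministic algorithms [Gär95], so the smaller value may be the true one.
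- We have not determined the best spread on the Euclidean ball, and we do not claim that $1/2$ is optimal.
- Theorem 2 is economical in deployments, but its last step relies on Brouwer's theorem. We do not know whether spread $1-\Omega(\log d/d)$ can also be reached in polynomial time.
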